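# Deterministic Optimal Policies That Learn in s-Rectangular $L_p$ Robust Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust Markov decision processes (MDPs) protect an agent against a transition kernel that is fixed but known only to lie in a set. For s-rectangular $L_p$ sets, Kumar, Levy, Wang and Mannor showed that a randomized threshold policy is optimal. That policy never learns, and its regret at the true kernel can be linear in the horizon $H=1/(1-\gamma)$. We ask which other policies are optimal, and how much they can learn.

We show that optimality forces the threshold but does not force randomization. For long horizons, we construct a deterministic policy that attains the robust value exactly. At every kernel in the set, it is also within $\tilde O(H^{1-1/(2p)})$ of the best policy that respects the threshold. For $p=1$ and $p>2$, this result assumes that no two states have the same robust value. Giving up $\epsilon$ of the robust value removes that assumption and gives the same regret against all policies, at a cost polylogarithmic in $1/\epsilon$. Matching lower bounds show that the exponent $1-1/(2p)$ is sharp in both results.

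## 1 Introduction

The transition kernel of an MDP is rarely known exactly. A robust MDP replaces it by an uncertainty set and maximizes the return under the least favorable kernel [2, 3]. When the set is convex and s-rectangular, some stationary policy is optimal, but randomization may be necessary [4]. Kumar et al. [1] found this policy explicitly for $L_p$ balls. It discards the actions whose Q-value is below a threshold, and weights the others by the $(p-1)$th power of their advantage.

In this objective, nature chooses one kernel and keeps it. The agent therefore collects evidence about that kernel, and the threshold policy ignores this evidence. Can the agent use it and remain *exactly* optimal? It is not obvious that there is any room to do so. For $1<p<\infty$, no other stationary policy is optimal. Moreover, every statistical test sometimes errs, while an optimal policy may not fall below the robust value at any kernel, by any amount.

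The closest work is by Wang and Si [5]. For average reward and general uncertainty sets, they combine a policy for the worst-case model, a sequential test and a learning algorithm. Their cumulative reward stays within an additive constant of the worst-case benchmark. We borrow this three-part design. Our goals are to lose nothing in the worst case, and to find the smallest regret at the true kernel that this permits. Abate et al. [6] also look for optimal robust policies that do well away from the worst case, but only among stationary policies. Appendix A discusses further work.

**Contributions:**

- We show that every optimal policy respects the threshold forever. The threshold probabilities are forced on average at the worst kernel (Theorem 1).
- We construct a deterministic, exactly optimal policy with regret $\tilde O(H^{1-1/(2p)})$ against all policies that respect the threshold. The regret is $\tilde O(\sqrt H)$ when no Q-value is near the threshold (Theorem 2).
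- We obtain the same regret against all policies with a worst-case loss of $\epsilon$ (Theorem 3).
- We prove that both exponents are sharp. Even a worst-case loss of order $H^{1/(2p)}$ does not improve the exponent $1-1/(2p)$ (Theorem 4).

## 2 Preliminary

### 2.1 Notations

We fix $1\le p<\infty$ and its conjugate exponent $q$. We write $x_+=\max(x,0)$ and $\mathrm{sp}(v)=\max v-\min v$, and we set $0^0=1$. As in [1], $\kappa_q(v)=\min_\omega\|v-\omega\mathbf 1\|_q$ is the $q$-variance and $\omega_q(v)$ is its minimizer.

The letters $c,C$ denote positive constants that may change from line to line. They depend only on $p$, the numbers $S,A\ge2$ of states and actions, and the number $\rho$ defined below.

### 2.2 Markov Decision Processes

The reward $R(s,a)\in[0,1]$ and the initial distribution $\mu$ are known. The discount factor satisfies $\gamma\in[1/2,1)$, so $\gamma^t\ge1/4$ for $t\le H$. A policy $\lambda$ may randomize and may depend on the whole history. Its occupation measure and return under a kernel $P$ are

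$$d^\lambda_P(s,a)=\mathbb E^\lambda_P\sum_{t\ge0}\gamma^t\mathbf 1(s_t=s,a_t=a),\qquad J(\lambda,P)=\langle R,d_P^\lambda\rangle .$$

### 2.3 Robust Markov Decision Processes

We use the s-rectangular set of [1] with uncertainty in the kernel only. Given a nominal kernel $P_0$ and radii $\beta_s>0$, let

$$\mathcal U=\Big\{P:\ \sum_{s'}P(s'|s,a)=1,\ \ \|P(\cdot|s,\cdot)-P_0(\cdot|s,\cdot)\|_p\le\beta_s\ \ \forall s,a\Big\}.$$

The radii in [1] are small enough that every member of $\mathcal U$ is a kernel. We assume this strictly: **every entry of every $P\in\mathcal U$ is at least $\rho>0$.** In particular, $\beta_s\le1$.

Let $v^*$ be the optimal robust value function, and set $J^*=\langle\mu,v^*\rangle$ and $\kappa=\kappa_q(v^*)$. If $\kappa=0$, then $\max_aR(s,a)$ does not depend on $s$, and the myopic policy is best under every kernel. We therefore assume $\kappa>0$. Define

$$\mathrm{Adv}(s,a)=R(s,a)+\gamma\langle P_0(\cdot|s,a),v^*\rangle-v^*(s),\qquad \sigma_s=\gamma\beta_s\kappa .$$

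By Theorems 3 and 4 of [1], the robust Bellman equation and an optimal stationary policy are

$$\sum_a\mathrm{Adv}(s,a)_+^p=\sigma_s^p,\qquad \pi^*(a|s)\propto \mathrm{Adv}(s,a)_+^{p-1}\,\mathbf 1(\mathrm{Adv}(s,a)\ge0).\tag{1}$$

We call a pair $(s,a)$ *active* if $\pi^*(a|s)>0$.

By Lemma 1 of [1], there is a vector $u$ with $\sum_su(s)=0$, $\|u\|_p=1$ and $\langle u,v^*\rangle=\kappa$. The worst kernel, whose form is known from [9], is

$$P^*(\cdot|s,a)=P_0(\cdot|s,a)-\beta_s\,x(s,a)\,u,\qquad x(s,a)=\mathrm{Adv}(s,a)_+/\sigma_s .$$

Define the *residual* $g_P(s,a)=R(s,a)+\gamma\langle P(\cdot|s,a),v^*\rangle-v^*(s)$. Telescoping gives

$$J(\lambda,P)-J^*=\langle d_P^\lambda,g_P\rangle.\tag{2}$$

Since $g_{P^*}=\min(\mathrm{Adv},0)$, no policy earns more than $J^*$ at $P^*$. Hence $\lambda$ is *optimal* exactly when $J(\lambda,P)\ge J^*$ for all $P\in\mathcal U$.

## 3 Method

Theorem 1 identifies what all optimal policies share, and so supplies the benchmark for regret. Theorem 2 approaches this benchmark with a deterministic optimal policy. Theorem 3 goes beyond the benchmark by allowing a very small worst-case loss. Table 1 summarizes the results, and Appendices B–D contain the full proofs.

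Let $V(P)=\max_\lambda J(\lambda,P)$. Let $V^{\rm act}(P)$ be the same maximum over policies that play only active pairs. Our bounds use

$$\Delta=\min_{s,a}|\mathrm{Adv}(s,a)|,\qquad \Psi=\min\Big\{H^{1-\frac1{2p}},\ \Delta^{1-p}\sqrt H\Big\}.$$

The second term is infinite when $\Delta=0$ and $p>1$.

**Table 1: Worst-case return and regret**

| Policy | Worst-case return | Regret | Deterministic |
|---|---|---|---|
| Threshold policy [1] | $J^*$ | can be $\Omega(H)$ against $V^{\rm act}$ | no |
| UCRL2 [8] | $J^*-\tilde O(\sqrt H)$ | $\tilde O(\sqrt H)$ against $V$ | yes |
| Algorithm 1, exact | $J^*$ | $\tilde O(\Psi)$ against $V^{\rm act}$ | yes |
| Algorithm 1, relaxed | at least $J^*-\epsilon$ | $\tilde O(\Psi)$ against $V$ | yes |

### 3.1 What optimality forces

**Theorem 1 (Rigidity).** *Let $\lambda$ be optimal.*

1. *Under every $P\in\mathcal U$, it almost surely plays only active pairs. Hence $J(\lambda,P)\le V^{\rm act}(P)$.*
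2. *If $p>1$, then $d^\lambda_{P^*}(s,\cdot)$ is proportional to $\pi^*(\cdot|s)$ in every state.*

*Proof outline.* The map $P\mapsto J(\lambda,P)$ must attain its minimum $J^*$ at $P^*$. Both claims follow from (2) and the first-order condition at $P^*$.

Thus, for $p>1$, the policy $\pi^*$ is the only stationary optimum. However, part 2 constrains only an average under a single kernel. The next result uses the freedom that remains.

### 3.2 Optimal policies that learn

Let $\pi_{\min}$ be the smallest positive entry of $\pi^*$, and define the margin

$$\vartheta=\min(\pi_{\min},\Gamma),\qquad \Gamma=\begin{cases}\mathrm{sp}(v^*),&1<p\le2,\\ \min_{s\ne s'}|v^*(s)-v^*(s')|,&\text{otherwise.}\end{cases}$$

The margin is automatically positive for $1<p\le2$. It enters our bounds only through a logarithm.

**Theorem 2 (Exact optimality).** *Suppose $\vartheta>0$, and let $\ell=\log(H/\vartheta)$. There is a constant $C$ such that, if $H\ge C\ell$, the deterministic policy $\lambda$ given by the exact mode of Algorithm 1 satisfies*

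$$J(\lambda,P)\ \ge\ \max\big\{J^*,\ V^{\rm act}(P)-C\ell^{3/2}\Psi\big\}\qquad\text{for all }P\in\mathcal U .$$

The policy replaces randomization by a ledger of debts. In each state, fix a *default action* $a_s$ maximizing $\pi^*(\cdot|s)$, and set $r(s,a)=\pi^*(a|s)/\pi^*(a_s|s)$. With $B=1/\rho$, define the *signal* and the *fee* of step $t$ by

$$\xi_t=R(s_t,a_t)+\gamma v^*(s_{t+1})-v^*(s_t),\qquad f_t=1-\frac{\xi_t}{2B}.$$

The *debt* owed to an active pair is

$$D_t(s,a)=\sum_{i<t}\gamma^if_i\,\mathbf 1(s_i=s)\big[r(s,a)\mathbf 1(a_i=a_s)-\mathbf 1(a_i=a)\big].$$

Note that $D_t(s,a_s)=0$. The rule $\mathrm{Pay}(D,t,s)$ selects the first active action with $D(s,a)\ge2\gamma^t$. If there is none, it selects $a_s$. An action with good signals has a small fee, so it is played more often.

> **Algorithm 1: Schedule, learn, settle**
>
> Set $T=\lceil10H\ell\rceil$ and $b=K\ell$, where $K$ is a large constant.
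>
> 1. **Schedule.** An *alarm* sounds at time $t$ if some pair has been played $N\ge1$ times before $t$ and its signals sum to at least $b\sqrt N$. Let $\tau$ be the minimum of $T$ and the first alarm time. For $t<\tau$, play $\mathrm{Pay}(D_t,t,s_t)$.
> 2. **Learn.** From time $\tau$, run a fresh copy of UCRL2 with confidence parameter $1/H$ and fixed tie-breaking. It uses the active pairs in *exact mode* and all pairs in *relaxed mode*. In relaxed mode, it runs forever.
> 3. **Settle (exact mode only).** At time $T$, abandon step 2 and play the default action. For $t>T$, play $\mathrm{Pay}(\bar D_t,t,s_t)$, where $\bar D_t=\mathbb E^\lambda_{P^*}D_t$.

Step 3 is well defined because $\bar D_t$ depends only on the decision rules before time $t$.

*Proof outline.* If some active residual is large and positive, learning gains more than it costs. Otherwise alarms are rare, and the expected debt is tiny. Even a tiny debt can cause a loss of first order in $P-P^*$, which would destroy optimality. Step 3 makes the expected debt at $P^*$ exactly zero. The remaining loss is of second order, and it is outweighed by the second-order gain from the fees and the geometry of the ball.

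By Theorem 1, this single policy is within $C\ell^{3/2}\Psi$ of *every* optimal policy at *every* kernel.

Some condition on $H$ is needed for determinism. If $p>1$ and $\mu$ is concentrated at $s$, a deterministic policy gives its first action occupation at least $1$. Theorem 1 then requires $H\max_a\pi^*(a|s)\ge1$.

**Corollary 1 (Long horizons).** *Fix $R,P_0,\beta,\mu$ and a rational $p\in(1,2]$. For all $\gamma$ close enough to $1$, there is a deterministic optimal policy with regret $O(H^{1-1/(2p)}\log^{3/2}H)$ against $V^{\rm act}$.*

### 3.3 Learning beyond the threshold

**Theorem 3 (Near optimality).** *Let $0<\epsilon\le1$ and $\ell=\log(H/\epsilon)$. There is a constant $C$ such that, if $H\ge C\ell$, the relaxed mode of Algorithm 1 satisfies*

$$J(\lambda,P)\ \ge\ \max\big\{J^*-\epsilon,\ V(P)-C\ell^{3/2}\Psi\big\}\qquad\text{for all }P\in\mathcal U .$$

*No condition on $\vartheta$ is needed.*

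*Proof outline.* Step 1 never tries an inactive action. However, all actions in a state share one budget, and $P^*$ spends all of it. To improve an inactive action, nature must withdraw budget from the active ones. The alarm detects this withdrawal.

This also explains the exponent. For $p>1$, improving a rarely played action by $z$ requires a withdrawal of only about $z^p$. Detecting it takes about $z^{-2p}$ steps. An improvement of $z=H^{-1/(2p)}$ can therefore stay hidden for the whole horizon, at a cost of $Hz$.

## 4 Lower bounds

**Theorem 4 (Sharpness).** *For each $p\in[1,\infty)$, there is $c>0$ such that the following instances exist for all sufficiently large $H$. Each has $S=A=2$ and $\rho=1/4$.*

1. *An instance with $\vartheta\ge H^{-p}/2$ in which every optimal policy has $\max_P[V^{\rm act}(P)-J(\lambda,P)]\ge cH^{1-1/(2p)}$.*
2. *An instance in which $\min_PJ(\lambda,P)\ge J^*-cH^{1/(2p)}$ implies $\max_P[V(P)-J(\lambda,P)]\ge cH^{1-1/(2p)}$.*
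3. *An instance with $V^{\rm act}=V$, $\vartheta=1/2$ and $\Delta\ge1/32$ in which every policy has regret at least $c\sqrt H$ at some kernel. In this instance, $\pi^*$ has regret at least $cH$ at some kernel, and every stationary deterministic policy has worst-case return at most $J^*-cH$.*

The proof is in Appendix E. In terms of the horizon exponent, keeping the robust guarantee is free for $p=1$. It raises the regret from $\sqrt H$ to $H^{3/4}$ for $p=2$, and the exponent tends to $1$ as $p\to\infty$.

## 5 Conclusion and future work

In an s-rectangular $L_p$ robust MDP, an optimal policy must keep to the actions that pass the threshold. Within those actions it can be deterministic and can learn, with sharp regret exponent $1-1/(2p)$.

The results concern a kernel that stays fixed over time, and they are sharp in $H$ only. For $p=1$ and $p>2$, we have not proved exact optimality when $v^*$ has ties. The exact mode also needs the expectation $\bar D_T$, which is a finite sum that we do not know how to compute efficiently. The relaxed mode needs neither the absence of ties nor this expectation. Forbidden transitions and uncertain rewards are left for future work.

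## References

1. N. Kumar, K. Levy, K. Wang, S. Mannor. Efficient policy iteration for robust Markov decision processes via regularization. arXiv:2205.14327.
2. G. Iyengar. Robust dynamic programming. *Math. Oper. Res.*, 2005.
3. A. Nilim, L. El Ghaoui. Robust control of Markov decision processes with uncertain transition matrices. *Oper. Res.*, 2005.
4. W. Wiesemann, D. Kuhn, B. Rustem. Robust Markov decision processes. *Math. Oper. Res.*, 2013.
5. S. Wang, N. Si. Non-rectangular average-reward robust MDPs: optimal policies and their transient values. arXiv:2603.00945.
6. A. Abate, T. Badings, G. De Giacomo, F. Fabiano. Best-effort policies for robust Markov decision processes. arXiv:2508.07790.
7. P. Li, Z. Zhou. Robust Markov decision processes under static model uncertainty. arXiv:2612.16353.
8. T. Jaksch, R. Ortner, P. Auer. Near-optimal regret bounds for reinforcement learning. *JMLR*, 2010.
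9. N. Kumar, E. Derman, M. Geist, K. Levy, S. Mannor. Policy gradient for rectangular robust Markov decision processes. arXiv:2301.13589.
10. J. Grand-Clément, N. Vieille. Playing against a stationary opponent. arXiv:2503.15346.
11. D. Iancu, N. Trichakis. Pareto efficiency in robust optimization. *Management Sci.*, 2014.
12. S. Ganzfried, T. Sandholm. Safe opponent exploitation. *ACM Trans. Econ. Comput.*, 2015.
13. Y. Wu, R. Shariff, T. Lattimore, C. Szepesvári. Conservative bandits. *ICML*, 2016.
14. S. Sorin. On repeated games with complete information. *Math. Oper. Res.*, 1986.
15. D. Fudenberg, E. Maskin. On the dispensability of public randomization in discounted repeated games. *J. Econ. Theory*, 1991.
16. A. Holroyd, J. Propp. Rotor walks and Markov chains. *Contemp. Math.* 520, 2010.
17. J. Bochnak, M. Coste, M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.

## How to read the appendix

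1. Appendix A discusses related work.
2. Appendix B proves two lemmas on the $L_p$ ball.
3. Appendix C analyzes the ledger, the alarm and the learner.
4. Appendix D proves Theorems 1–3 and Corollary 1.
5. Appendix E proves Theorem 4.

## A Related Work

**Static adversaries.** The design of Wang and Si [5] is the model for steps 1 and 2 of Algorithm 1. Their uncertainty sets are much more general than ours. Our exact guarantee and regret exponent rely on the $L_p$ geometry. Li and Zhou [7] prove a Bayesian duality for static uncertainty and construct approximately optimal randomized strategies. They also show that pure strategies can be strictly worse. Grand-Clément and Vieille [10] show that memory can be necessary for Blackwell $\epsilon$-optimality against a stationary opponent.

**Doing well away from the worst case.** Selecting among robust optima is the subject of [11] and, for stationary policies in MDPs, of [6]. Safe opponent exploitation [12] preserves the value of a repeated game by risking only what has already been won. Conservative bandits [13] learn while giving up a fraction of a baseline's return.

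**Removing randomization.** Replacing a lottery by a deterministic discounted sequence is an idea of Sorin [14] and Fudenberg and Maskin [15]. Our ledger combines it with a scheduler in the style of rotor walks [16]. Here the replacement must be safe at a continuum of kernels and must survive false alarms.

## B Geometry of the $L_p$ ball

The value function $v$ of a stationary policy under $P\in\mathcal U$ satisfies $\mathrm{sp}(v)\le1+(1-S\rho)\,\mathrm{sp}(v)$. Hence $\mathrm{sp}(v)\le B$. This applies to $v^*$, which is the value of $\pi^*$ under $P^*$. It follows that $\mathrm{sp}(v^*)/2\le\kappa\le SB$ and $\Delta\le\sigma_s\le C$. In particular, $\Psi\ge c\sqrt H$.

On active pairs we have $g_{P^*}=0$, so

$$\xi_t=\gamma\big(v^*(s_{t+1})-\langle P^*(\cdot|s_t,a_t),v^*\rangle\big).$$

Thus, on active pairs, $|\xi_t|\le B$, $|g_P|\le B$ and $f_t\in[1/2,3/2]$. The conditional mean of $\xi_t$ is $g_P(s_t,a_t)$.

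With maxima taken over active pairs, define

$$h_P(s)=\sum_a\pi^*(a|s)g_P(s,a),\qquad W_P=\sum_s\Big[h_P(s)+\sum_a\pi^*(a|s)g_P(s,a)^2\Big],$$

$$I_P=\max\ \pi^*(a|s)g_P(s,a),\qquad \delta_P=\max\ \|P(\cdot|s,a)-P^*(\cdot|s,a)\|_\infty .$$

We use the following notation when a state $s$ is fixed. Let $w=(v^*-\omega_q(v^*)\mathbf 1)/\kappa$, so that $\|w\|_q=\langle u,w\rangle=1$. Write $P(\cdot|s,a)=P_0(\cdot|s,a)-\beta_sY_a$, and put $y_a=\langle Y_a,w\rangle$ and $x_a=x(s,a)$. Then

$$\|y\|_p\le1=\|x\|_p,\qquad g_P(s,a)=\mathrm{Adv}(s,a)-\sigma_sy_a .\tag{3}$$

Let $k_a=x_a^{p-1}$ for active $a$, and $k_a=0$ otherwise. Then $Z=\sum_ak_a$ lies in $[1,A]$, we have $\pi^*(a|s)=k_a/Z$, and

$$\sum_ak_a(x_a-y_a)=Zh_P(s)/\sigma_s.\tag{4}$$

**Lemma 1 (Shared budget).** *For $P\in\mathcal U$, we have $h_P\ge0$. Every pair, active or not, with $g=g_P(s,a)>0$ satisfies*

$$g\,\max(g,\Delta)^{p-1}\le CI_P.$$

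*Proof.* The number $pk_a$ is a subgradient of $|\cdot|^p$ at $x_a$. So each term on the left of

$$\sum_a\big[|y_a|^p-x_a^p-pk_a(y_a-x_a)\big]\le pZh_P(s)/\sigma_s$$

is nonnegative. The inequality itself follows from (3) and (4). This proves $h_P\ge0$.

If $y_a\le0$, the corresponding term is at least $|y_a|^p$. Hence $z=\sigma_s(-y_a)_+$ satisfies $z^p\le Ch_P(s)\le CI_P$. Also $g\le\mathrm{Adv}(s,a)+z$.

If $z\ge|\mathrm{Adv}(s,a)|$, then $\max(g,\Delta)\le2z$, and the claim follows. Otherwise, $g>0$ forces $\mathrm{Adv}(s,a)>0$. Then $a$ is active and $\max(g,\Delta)\le2\sigma_sx_a$. This gives $\max(g,\Delta)^{p-1}\le C\pi^*(a|s)$, and multiplying by $g$ proves the claim. ∎

**Lemma 2 (Quadratic growth).** *For $P\in\mathcal U$, we have $W_P\ge c\,\vartheta^2\delta_P^2$.*

*Proof.* We may assume $\vartheta>0$. Note that $\vartheta\le1$ and $\kappa\ge\vartheta/2$. Fix $s$, and put

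$$X_a=x_au,\qquad \Theta_a=P(\cdot|s,a)-P^*(\cdot|s,a)=\beta_s(X_a-Y_a).$$

It suffices to show $W_P\ge c\vartheta^2\|\Theta_a\|_\infty^2$ for each active $a$.

For $p>1$, equality in Hölder's inequality gives $\mathrm{sign}(u)|u|^{p-1}=w$. Let $\mathrm{Br}\ge0$ be the Bregman divergence of $|\cdot|^p$. By (4),

$$\sum_{a,s'}\mathrm{Br}\big(Y_a(s'),X_a(s')\big)=\|Y\|_p^p-1+p\sum_ak_a(x_a-y_a)\le \frac{pA\,h_P(s)}{\sigma_s}.\tag{5}$$

*Case $1<p\le2$.* On $[-1,1]$, we have $\mathrm{Br}(y,x)\ge\frac{p(p-1)}2(y-x)^2$. Since $\beta_s\le1$, (5) gives $h_P(s)\ge c\kappa\|\Theta_a\|_\infty^2$.

*Case $p>2$.* For $x,y\in[-1,1]$,

$$\mathrm{Br}(y,x)=p(p-1)(y-x)^2\int_0^1(1-t)|x+t(y-x)|^{p-2}dt\ \ge\ c|x|^{p-1}(y-x)^2,$$

as one sees by keeping only $t\le|x|/4$. Now $|X_a(s')|^{p-1}=k_a|w(s')|$ and $k_a\ge\vartheta$. Also $|w(s')|\ge\vartheta/(2\kappa)$ for all but at most one $s'$. For these states, (5) gives $h_P(s)\ge c\vartheta^2\Theta_a(s')^2$. The remaining coordinate is bounded because $\Theta_a$ sums to zero.

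*Case $p=1$.* Let $s^+$ and $s^-$ be the maximizer and minimizer of $v^*$. Then $w(s^\pm)=\pm1$. At every other state, $1-|w(s')|\ge\vartheta/\kappa$ and $u(s')=0$. Put $M_a=\sum_{s'\ne s^\pm}|\Theta_a(s')|$. With sums over active actions,

$$Zh_P(s)=\sigma_s\Big(1-\sum_ay_a\Big)\ge\sigma_s\sum_{a,s'}|Y_a(s')|\,(1-|w(s')|)\ge\gamma\vartheta\sum_aM_a .$$

Since $\Theta_a$ sums to zero and $g_P(s,a)=\gamma\kappa\langle\Theta_a,w\rangle$,

$$|\Theta_a(s^+)+\Theta_a(s^-)|\le M_a,\qquad |\Theta_a(s^+)-\Theta_a(s^-)|\le M_a+\frac{|g_P(s,a)|}{\gamma\kappa}.$$

Hence $\|\Theta_a\|_\infty\le C\big(h_P(s)+|g_P(s,a)|\big)/\vartheta$. Square this, and use $h_P(s)\le B$ and $\pi^*(a|s)\ge1/A$. ∎

## C The ledger, the alarm and the learner

We take $K\ge17B$ and fix its value in Proposition 1. The constant in $H\ge C\ell$ is chosen last. Since $\ell\ge\log H\ge\log2$, we may therefore assume that $\ell\ge1$ and that $H$ and $H/\ell$ exceed any given constant.

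Set $n=\lceil33\ell/\rho\rceil$, $\zeta=e^{-30\ell}$ and $\eta=b/(2\sqrt T)$. Then

$$H\le e^\ell,\qquad T\le11H\ell\le H^2,\qquad e^{-22\ell}\le\gamma^T\le e^{-10\ell},\qquad \eta\ge\tfrac K7\sqrt{\ell/H}.\tag{6}$$

Generate the successive next states of each pair in advance, as independent samples. Let $\mathcal G$ be the event that both of the following hold:

- Every block of $n$ consecutive times in $\{0,\dots,T\}$ contains a visit to every state.
- For each active pair and each $1\le N\le T$, the sum of its first $N$ signals differs from $Ng_P(s,a)$ by less than $b\sqrt N/2$.

The first condition fails with probability at most $S(T+1)(1-\rho)^{n-1}\le\zeta$. By Hoeffding's inequality, the second fails with probability at most $2SATe^{-b^2/(8B^2)}\le\zeta$. Thus $\Pr(\mathcal G^c)\le2\zeta$ under every $P\in\mathcal U$.

**Lemma 3 (Bounded debts).** *For $t\le\tau$, we have $D_t\ge0$. On $\mathcal G$, we also have $\sum_aD_t(s,a)\le5A\gamma^t$ for all $s$ and $t\le\tau$. Consequently, $\mathbb E\|D_\tau\|_1\le C\,\mathbb E\gamma^\tau$.*

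*Proof.* A debt decreases only when it is at least $2\gamma^t$, and it then decreases by at most $\frac32\gamma^t$. So debts stay nonnegative.

Put $z_t=\gamma^{-t}\sum_aD_t(s,a)$, and let $t<\tau$. If $z_t<2A$, then $z_{t+1}\le\frac72A/\gamma\le4A$. If $z_t\ge2A$, some debt is payable, so

$$z_{t+1}\le\gamma^{-1}\big(z_t-\tfrac12\mathbf 1(s_t=s)\big).$$

Since $z_0=0$, a maximal run of times with $z_t\ge2A$ starts at a value at most $4A$. We may assume $\gamma^{-n}\le1+1/(8A)$. On $\mathcal G$, within such a run, $z_i\le4A$ implies $z_{i+n}\le4A\gamma^{-n}-\frac12\le4A$. The values in between are at most $4A\gamma^{-n}\le5A$.

Finally, whenever only active pairs are played,

$$\|D_{t+1}-D_t\|_1\le\tfrac32A\gamma^t,\qquad\|D_t\|_1\le\tfrac32AH.\tag{7}$$

So $\mathcal G^c$ contributes at most $3AH\zeta\le C\gamma^T\le C\,\mathbb E\gamma^\tau$ to the expectation. ∎

**Lemma 4 (Accounting).** *Let $\tau'=\tau$, or let $\tau'=\infty$ in exact mode. Then*

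$$\mathbb E_P\sum_{t<\tau'}\gamma^tg_P(s_t,a_t)\ \ge\ cW_P-2\max_{\rm active}|g_P|\cdot\|\mathbb E_PD_{\tau'}\|_1 .$$

*Proof.* Define

$$m(s,a)=\mathbb E_P\sum_{t<\tau'}\gamma^tf_t\mathbf 1(s_t=s,a_t=a),\qquad \phi(g)=\frac{g}{1-g/(2B)}=g+\frac{g^2}{2B-g}.$$

The fee has conditional mean $1-g_P(s_t,a_t)/(2B)$. So the left side of the lemma equals $\sum_{s,a}m(s,a)\phi(g_P(s,a))$.

By the definition of the debts, $m(s,a)=r(s,a)m(s,a_s)-\mathbb E_PD_{\tau'}(s,a)$. The left side is therefore

$$\sum_s\frac{m(s,a_s)}{\pi^*(a_s|s)}\sum_a\pi^*(a|s)\phi(g_P(s,a))-\sum_{s,a}\mathbb E_PD_{\tau'}(s,a)\,\phi(g_P(s,a)),$$

where all sums run over active pairs. For $|g|\le B$, we have $\phi(g)\ge g+g^2/(3B)$ and $|\phi(g)|\le2|g|$.

Since $h_P\ge0$, it remains to bound $m(s,a_s)$ from below. We have $\tau\ge2$ because $b>B$. At time $1$, every debt is at most $3/2<2\gamma$, so the default action is played. Hence $m(s,a_s)\ge\gamma\rho/2$. ∎

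Call a kernel $P\in\mathcal U$ *quiet* if $g_P\le\eta$ on all active pairs.

**Lemma 5 (Alarm).** *On $\mathcal G$, a quiet kernel has $\tau=T$. On $\mathcal G$, a kernel with $I_P>0$ has $\min(\tau,H)\le C\ell^3/I_P^2$.*

*Proof.* For a quiet kernel, the first $N\le T$ signals of an active pair sum to less than $N\eta+b\sqrt N/2\le b\sqrt N$. So no alarm sounds.

For the second claim, let $(s,a)$ attain $I_P$, and write $g=g_P(s,a)$. Put $t=\min(\tau-1,\lfloor H\rfloor)$, and let $N$ count the plays of $(s,a)$ before $t$. There is no alarm at time $t$, so $N\le9b^2/(4g^2)$.

Let $F(a')=\sum_{i<t}\gamma^if_i\mathbf 1(s_i=s,a_i=a')$. Since debts are nonnegative, $F(a')\le F(a_s)$ for all $a'$. On $\mathcal G$, we have $\sum_{a'}F(a')\ge\lfloor t/n\rfloor/8$. Lemma 3 now gives

$$\tfrac32N\ \ge\ F(a)=r(s,a)F(a_s)-D_t(s,a)\ \ge\ \frac{\pi^*(a|s)\lfloor t/n\rfloor}{8A}-5A .$$

Since $g\le B\le b$, it follows that $t+1\le Cnb^2/(\pi^*(a|s)g^2)\le C\ell^3/I_P^2$. Finally, $\min(\tau,H)\le t+1$. ∎

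Call a pair *allowed* if step 2 may use it. Let $\bar v_P$ be the optimal discounted value function under $P$ over the allowed pairs.

**Lemma 6 (Learner).** *From any state $s$ and under any $P\in\mathcal U$, running the learner forever gives discounted return at least $\bar v_P(s)-C\sqrt{H\log H}$.*

*Proof.* We use Theorem 2 of [8]. Consider an MDP with rewards in $[0,1]$, diameter at most $B$ and optimal average reward $\bar r$. For any initial state and any $m>1$, UCRL2 with confidence parameter $\delta$ satisfies

$$m\bar r-\sum_{t<m}R(s_t,a_t)\le34BS\sqrt{Am\log(m/\delta)}$$

with probability at least $1-\delta$.

Our diameter is at most $1/\rho=B$, and duplicating actions gives every state $A$ allowed actions. With $\delta=1/H$, the expected $m$-step reward is thus at least $m\bar r-C\sqrt{m\log(mH)}-m/H$ for every $m\ge1$.

The discounted return is the average of these expected rewards over a geometric $m\ge1$ with mean $H$. By the Cauchy–Schwarz and Jensen inequalities, it is at least $H\bar r-C\sqrt{H\log H}$.

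Finally, the mean of $\bar v_P$ under the stationary distribution of a discount-optimal stationary policy is at most $H\bar r$. Since $\mathrm{sp}(\bar v_P)\le B$, we get $\bar v_P\le H\bar r+B$. ∎

## D Proofs of the main results

### D.1 Proof of Theorem 1

By (2) at $P^*$, we have $d^\lambda_{P^*}(s,a)=0$ whenever $\mathrm{Adv}(s,a)<0$. All kernels in $\mathcal U$ give positive probability to the same finite histories. So the support of $d_P^\lambda$ does not depend on $P$. This proves the theorem for $p=1$.

Let $p>1$. Fix a state $s$ and a vector $y$ with $\|y\|_p\le1$. For $z\in(0,1]$, let $P_z$ have $Y_a=(x_a+z(y_a-x_a))u$ at $s$, and let it equal $P^*$ elsewhere. Pairs with negative advantage are never played, so (2) and (3) give

$$0\le J(\lambda,P_z)-J^*=z\sigma_s\langle d^\lambda_{P_z}(s,\cdot),x-y\rangle .$$

Divide by $z$ and let $z\to0$. The occupation measure is continuous in $P$, so $x$ maximizes $\langle d^\lambda_{P^*}(s,\cdot),\cdot\rangle$ over the unit $L_p$ ball. Equality in Hölder's inequality gives $d^\lambda_{P^*}(s,a)\propto x_a^{p-1}$, which is part 2. Part 1 follows because the support does not depend on $P$. ∎

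### D.2 Steps 1 and 2

In either mode, let $\lambda^0$ be the policy that omits step 3 and learns forever.

**Proposition 1.** *For a suitable constant $K$ and every $P\in\mathcal U$:*

1. *If $P$ is not quiet, then $J(\lambda^0,P)\ge J^*+cW_P$.*
2. *If $P$ is quiet, then $J(\lambda^0,P)\ge J^*-H\gamma^T$.*
3. *In both cases, $\langle\mu,\bar v_P\rangle-J(\lambda^0,P)\le C\ell^{3/2}\Psi$.*

*Proof.* By telescoping, $U=\bar v_P-v^*$ is the optimal value function for the reward $g_P$ over the allowed pairs. Let $\bar g$ be the largest allowed residual. By (3), $\bar g\le C$.

By Lemma 1, every state has an active action with nonnegative residual. At each time $t\ge1$, every state has probability at least $\rho$. Playing the largest allowed residual in each state therefore gives the lower bound in

$$0\le\gamma\rho H\bar g\le U\le H\bar g,\qquad\mathrm{sp}(U)\le2B.$$

Now telescope up to time $\tau$, and apply Lemmas 3, 4 and 6. This gives

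$$J(\lambda^0,P)-J^*\ \ge\ cW_P+\mathbb E_P\Big[\gamma^\tau\big(U(s_\tau)-C_0\sqrt{H\ell}\big)\Big],\tag{8}$$

where $C_0$ does not depend on $K$. Fix $K=\max(17B,\,14BC_0)$.

*Part 1.* Here $\bar g>\eta$. By (6), $U\ge\rho K\sqrt{H\ell}/14\ge C_0\sqrt{H\ell}$. So the expectation in (8) is nonnegative.

*Part 2.* By Lemma 5, $\mathbb E\gamma^\tau\le\gamma^T+2\zeta\le3\gamma^T$. So the right side of (8) is at least $-3C_0\sqrt{H\ell}\,\gamma^T\ge-H\gamma^T$.

*Part 3.* By (8), the regret is at most

$$C_0\sqrt{H\ell}+\langle\mu,U\rangle-\mathbb E[\gamma^\tau U(s_\tau)]\ \le\ C_0\sqrt{H\ell}+2B+\bar g\,\mathbb E\min(\tau,H),$$

where we used $H(1-\gamma^\tau)\le\min(\tau,H)$. If $\bar g=0$, we are done. Otherwise $I_P>0$ by Lemma 1. By Lemma 5, the last term is then at most $C+C\bar g\min(H,\ell^3/I_P^2)$.

A minimum is at most any weighted geometric mean, so

$$\min\Big(H,\frac{\ell^3}{I_P^2}\Big)\le\min\Big\{\frac{H^{1-\frac1{2p}}\ell^{\frac3{2p}}}{I_P^{1/p}},\ \frac{\sqrt H\,\ell^{3/2}}{I_P}\Big\}.$$

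Lemma 1 gives both $\bar g\le CI_P^{1/p}$ and $\bar g\Delta^{p-1}\le CI_P$. These yield the two terms of $\Psi$. ∎

**Proof of Theorem 3.** In relaxed mode, $\lambda=\lambda^0$ and $\langle\mu,\bar v_P\rangle=V(P)$. Also $W_P\ge0$ and $H\gamma^T\le He^{-10\ell}\le\epsilon$. Apply Proposition 1. ∎

### D.3 Proof of Theorem 2

The policy $\lambda$ plays only active pairs and agrees with $\lambda^0$ before time $T$. Hence

$$|J(\lambda,P)-J(\lambda^0,P)|\le H\gamma^T\le e^{-9\ell}.$$

The regret bound follows from Proposition 1. It remains to prove $J(\lambda,P)\ge J^*$.

**Kernels that are not quiet.** Here $W_P\ge\vartheta\eta^2\ge\vartheta/H=e^{-\ell}$. By Proposition 1,

$$J(\lambda,P)-J^*\ge ce^{-\ell}-e^{-9\ell}\ge0.$$

**The expected debt at $P^*$ vanishes.** The kernel $P^*$ is quiet. On $\mathcal G$, Lemmas 3 and 5 give $D_T\ge0$ and $\sum_aD_T(s,a)\le5A\gamma^T$. By (6) and (7), the contribution of $\mathcal G^c$ to $\bar D_T$ has $L_1$ norm at most $3AH\zeta\le\rho\vartheta\gamma^T$. Thus

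$$\bar D_T(s,a)\ge-\rho\vartheta\gamma^T,\qquad\sum_a\bar D_T(s,a)\le(5A+1)\gamma^T .$$

For $t\ge T$, the action is a fixed function $a_t(s)$ of the current state. Under $P^*$, the fee has conditional mean $1$. With $\nu_t(s)=\Pr_{P^*}(s_t=s)\in[\rho,1]$, we get

$$\bar D_{t+1}(s,a)=\bar D_t(s,a)+\gamma^t\nu_t(s)\big[r(s,a)\mathbf 1(a_t(s)=a_s)-\mathbf 1(a_t(s)=a)\big].$$

The default step at time $T$ adds at least $\rho\vartheta\gamma^T$ to each non-default debt. So $\bar D_{T+1}\ge0$, and the rule Pay preserves nonnegativity afterwards.

Put $\bar z_t=\gamma^{-t}\sum_a\bar D_t(s,a)$. Then $\bar z_{T+1}\le(6A+1)/\gamma\le8A$. For $t>T$, there are two cases.

- If $\bar z_t<2A$, then $\bar z_{t+1}\le3A/\gamma\le8A$.
- If $2A\le\bar z_t\le8A$, a debt is paid. Then $\bar z_{t+1}\le(8A-\rho)/\gamma\le8A$, since $H\ge8A/\rho$.

Hence $0\le\bar D_t\le8A\gamma^t$ for all $t>T$. By (7) and dominated convergence,

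$$\mathbb E_{P^*}D_\infty=0.\tag{9}$$

**Quiet kernels.** Let $P$ be quiet, and put $P_z=P^*+z(P-P^*)\in\mathcal U$ for $z\in[0,1]$. On active pairs, $g_{P_z}=zg_P$, so every $P_z$ is quiet. As above, $\mathbb E_{P_z}\|D_T\|_1\le C\gamma^T$.

The probability of a history $(s_0,a_0,\dots,s_t)$ consistent with $\lambda$ is $\mu(s_0)$ times a product of $t$ entries from active rows of $P_z$. Its logarithmic derivative in $z$ has absolute value at most $t\delta_P/\rho$. Therefore, any vector-valued function $F$ of this history satisfies

$$\|\mathbb E_PF-\mathbb E_{P^*}F\|_1\le\frac{t\delta_P}{\rho}\,\sup_z\mathbb E_{P_z}\|F\|_1 .$$

Apply this to $D_T$ and to each increment $D_{t+1}-D_t$ with $t\ge T$. By (6), (7) and (9),

$$\|\mathbb E_PD_\infty\|_1\le C\delta_P\Big(T\gamma^T+\sum_{t\ge T}(t+1)\gamma^t\Big)\le CH^3\gamma^T\delta_P\le Ce^{-7\ell}\delta_P .$$

On active pairs, $|g_P|\le SB\delta_P$. Combining (2) with Lemmas 2 and 4 gives

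$$J(\lambda,P)-J^*\ \ge\ \big(c\vartheta^2-C(\vartheta/H)^7\big)\,\delta_P^2\ \ge\ 0 .\qquad∎$$

### D.4 Proof of Corollary 1

For rational $p$, the map $\gamma\mapsto v^*$ is semialgebraic. So, on some interval ending at $1$, either $v^*$ is a constant vector for every $\gamma$, or it is for none.

In the first case, the myopic policy is optimal and has zero regret. In the second, $1/\vartheta$ is a finite semialgebraic function of $H$. Such a function is eventually bounded by a power of $H$ [17, Section 2.6]. Hence $\ell=O(\log H)$, and Theorem 2 applies for all large $H$. ∎

## E Proof of the lower bounds

**The instances.** Take states $\{0,1\}$, actions $\{1,2\}$, reward $R(s,a)=s$ and radii $\beta_s=2^{1/p}/8$. Given $\bar x\in[-1,1]^2$ with $\|\bar x_+\|_p=1$, let

$$P_0(1|s,a)=\tfrac12+\tfrac18\bar x_a.$$

All entries of all kernels in $\mathcal U$ lie in $[1/4,3/4]$.

The function $v^*(s)=s+\gamma H/2$ has $\kappa=2^{-1/p}$, $\sigma_s=\gamma/8$ and $\mathrm{Adv}(s,a)=\gamma\bar x_a/8$. It satisfies (1), so it is the robust value function. Thus $x=\bar x_+$ and $\Gamma=1$.

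For $\|y\|_p\le1$, define $P^y\in\mathcal U$ by

$$P^y(1|s,a)=\tfrac12+\tfrac18(\bar x_a-y_a).$$

Then $P^*=P^x$ and $g_{P^y}(s,a)=\gamma(\bar x_a-y_a)/8$. Put $G=g_{P^y}(s,2)-g_{P^y}(s,1)$. If $G>0$, then by (2) the regret against $V(P^y)$ is $G\sum_sd^\lambda_{P^y}(s,1)$.

**A two-point bound.** Let $m=\lfloor H\rfloor$, and let $N$ count the plays of action 2 in the first $m$ steps. Suppose that

$$\mathbb E_{P^*}N\le \frac m2,\qquad H(y_1-x_1)^2+(y_2-x_2)^2\,\mathbb E_{P^*}N\le\frac32.\tag{10}$$

For Bernoulli laws, $\mathrm{KL}(\theta\|\theta')\le(\theta-\theta')^2/(\theta'(1-\theta'))$. So one play of action $a$ contributes at most $(y_a-x_a)^2/12$ to the divergence between the $m$-step laws under $P^*$ and $P^y$. By the chain rule and (10), this divergence is at most $1/8$.

By Pinsker's inequality, the total variation distance is at most $1/4$. Hence $\mathbb E_{P^y}(m-N)\ge m/4$, and

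$$V(P^y)-J(\lambda,P^y)\ge Gm/16.\tag{11}$$

**Part 3.** Take $\bar x_1=\bar x_2=2^{-1/p}$. Then $\pi^*$ is uniform, $\vartheta=1/2$ and $\Delta\ge1/32$. Given $\lambda$, label the actions so that $\mathbb E_{P^*}N\le m/2$. The choice $y=(x_1,\,x_2-H^{-1/2})$ satisfies (10) and has $G=\gamma H^{-1/2}/8$. So (11) gives regret at least $c\sqrt H$.

At $y=(0,-1)$, the policy $\pi^*$ has regret $\gamma H/16$. Against a stationary deterministic policy, nature can spend each state's whole budget on the action played there. By (2), the return is then $J^*-\gamma H(1-2^{-1/p})/8$.

This instance also proves parts 1 and 2 for $p=1$.

**Parts 1 and 2 for $p>1$.** Put

$$z=H^{-1/(2p)},\qquad y=\big((1-z^p)^{1/p},\,-z\big).$$

Both instances below have $y_1\le\bar x_1\le1$ and $-z/2\le\bar x_2\le z$. Since $y_1\ge1-z^p$, for large $H$ we obtain

$$H(y_1-x_1)^2\le1,\qquad(y_2-x_2)^2\le4z^2,\qquad G\ge\tfrac\gamma8\big(z/2-z^p\big)\ge cz .$$

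So (10) holds whenever $\mathbb E_{P^*}N\le H^{1/p}/8$. In that case, (11) gives regret at least $cH^{1-1/(2p)}$. It remains to verify this bound on $\mathbb E_{P^*}N$, for which we use $\mathbb E_{P^*}N\le4\sum_sd^\lambda_{P^*}(s,2)$.

For part 1, take $\bar x_2=H^{-q}$ and $\bar x_1=(1-\bar x_2^p)^{1/p}$. Both actions are active, so $V^{\rm act}=V$. Also $\vartheta=\pi^*(2|s)\in[H^{-p}/2,\,H^{-p}]$. By Theorem 1, every optimal policy has $\mathbb E_{P^*}N\le4H^{1-p}$, which is at most $H^{1/p}/8$ for large $H$.

For part 2, take $\bar x=(1,-z/2)$. Then $g_{P^*}(s,1)=0$ and $g_{P^*}(s,2)\le-z/32$. By (2), $J(\lambda,P^*)\ge J^*-\epsilon$ implies $\mathbb E_{P^*}N\le128\epsilon/z$. This is at most $H^{1/p}/8$ whenever $\epsilon\le H^{1/(2p)}/1024$. ∎
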